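# A SHORT PROOF OF THE RISK BOUND FOR NNK INTERPOLATION, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non Negative Kernel regression (NNK) predicts a label by averaging over an adaptively chosen set of neighbors. Shekkizhar and Ortega bound its excess risk in terms of the convex hull of the training data, the size of the neighborhoods and the mean number of neighbors. Read literally, their theorem is false. In this paper, we make four conventions explicit, chiefly that the kernel is normalized, and under them we prove a stronger inequality from a single inner product. The argument needs no bias estimate and no distribution for the weights. Counterexamples show that none of the four conventions can be dropped. For unnormalized kernels, where the bound can fail by an arbitrarily large factor, we give a short proof of a corrected bound.

***Index Terms***— Polytope interpolation, local methods, excess risk, convex hull, normalized kernels.

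## 1. INTRODUCTION

Local averaging rules, such as the k-nearest neighbor (KNN) estimator, have a classical theory in which bias depends on the distance to the neighbors and variance on the spread of their weights [1, 2, 3]. Belkin, Hsu and Mitra [4] applied this principle to linear interpolation on a triangulation. For uniformly distributed data their weights are uniform on a simplex, which reduces label noise by the factor $2/(d+2)$. Shekkizhar and Ortega [5, Theorem 1] state an analogous bound for NNK neighborhoods [6], with the mean number of neighbors in place of $d+1$. Their argument, which also appears in [7], is the only one we know of. It follows [4] through a bias and noise decomposition, Jensen's inequality, two smoothness estimates and a Dirichlet moment calculation. However, NNK weights need not have a Dirichlet law, and the step that moves the expectation of the neighbor count into a denominator goes in the wrong direction.

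This paper starts instead from a known geometric fact: a normalized kernel maps the data to a sphere, where every point is extreme. The fact is noted for the Gaussian kernel in [8], for example, and the related tendency of high dimensional test data to fall outside the training hull is studied in [9]. We observe that it reduces NNK, inside the hull, to the label of one training point. The risk bound follows at once (Theorem 1).

We do not prove [5, Theorem 1] in its full printed generality, because in that generality it is false. Theorem 1 covers every data distribution, sample size and number of candidate neighbors, and the kernels used in [5]. Theorem 2 gives a replacement for arbitrary kernels, and Section 4 presents the counterexamples.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

The training pairs $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_N,y_N)$ and the test pair $(X,Y)$ are i.i.d. in $\mathbb R^d\times[0,1]$, and $\mu$ is the law of $X$. We write

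$$\eta(\boldsymbol x)=\mathbb E[Y|X=\boldsymbol x],\qquad \nu(\boldsymbol x)=\operatorname{var}(Y|X=\boldsymbol x),\qquad \sigma^2=\mathbb E[(Y-\eta(X))^2]=\int\nu\,d\mu .$$

The list of training inputs is $\mathcal X$, and $\mathbb E_{\mathcal X}$ denotes expectation given $\mathcal X$.

The kernel $\mathcal K(\boldsymbol x,\boldsymbol x')=\langle\boldsymbol\phi(\boldsymbol x),\boldsymbol\phi(\boldsymbol x')\rangle$ takes values in $[0,1]$, where $\boldsymbol\phi$ is a measurable map into a separable Hilbert space. It is *normalized* if $\mathcal K(\boldsymbol x,\boldsymbol x)=1$ for all $\boldsymbol x$. As in [5], the hull is taken in kernel space,

$$\mathcal C=\{\boldsymbol x:\boldsymbol\phi(\boldsymbol x)\in\operatorname{conv}(\boldsymbol\phi(\boldsymbol x_1),\dots,\boldsymbol\phi(\boldsymbol x_N))\},$$

and we assume throughout that, for some $A,A'\ge0$ and $\alpha,\alpha'>0$,

$$|\eta(\boldsymbol x)-\eta(\boldsymbol x')|\le A\|\boldsymbol\phi(\boldsymbol x)-\boldsymbol\phi(\boldsymbol x')\|^{\alpha},\qquad |\nu(\boldsymbol x)-\nu(\boldsymbol x')|\le A'\|\boldsymbol\phi(\boldsymbol x)-\boldsymbol\phi(\boldsymbol x')\|^{\alpha'}.\tag{1}$$

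### 2.2. NNK interpolation

Let $S$ index the $k$ training points closest to a query $\boldsymbol x$ in kernel space. NNK computes

$$\boldsymbol\theta\in\arg\min_{\boldsymbol\theta\ge0}\Big\|\boldsymbol\phi(\boldsymbol x)-\sum_{i\in S}\theta_i\boldsymbol\phi(\boldsymbol x_i)\Big\|^2\tag{2}$$

and predicts

$$\hat\eta(\boldsymbol x)=\sum_{i\in S}w_i(\boldsymbol x)\,y_i,\qquad w_i(\boldsymbol x)=\frac{\theta_i}{\sum_{j\in S}\theta_j}.\tag{3}$$

Ties are resolved measurably and without using labels. If $\boldsymbol\theta=0$, a nearest point receives weight one. The NNK neighbors are $P(\boldsymbol x)=\{i:w_i(\boldsymbol x)>0\}$, and $\hat k(\boldsymbol x)$ is their number. The convex hull of their features is the NNK polytope of $\boldsymbol x$, and $\delta$ is the largest diameter of such a polytope over $\boldsymbol x\in\mathcal C$.

## 3. THEORETICAL ANALYSIS OF THE NNK RISK

### 3.1. The bound for normalized kernels

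Writing $\bar k$ for the mean number of neighbors, the inequality of [5, Theorem 1] takes the form

$$\mathbb E_{\mathcal X}[(\hat\eta(X)-\eta(X))^2]\le\mu(\mathbb R^d\setminus\mathcal C)+A^2\delta^{2\alpha}+\frac{2A'}{\bar k+1}\delta^{\alpha'}+\frac{2}{\bar k+1}\sigma^2.\tag{4}$$

We read it under the following conventions.

* **(C1) Training labels are averaged.** The printed statement conditions on the whole training set, but its proof averages over the training noise [5, eqs. (16)–(19)]. We therefore condition on the inputs only, as displayed in (4).
* **(C2) Neighbors are counted on the hull.** We set $\bar k=\mathbb E_{\mathcal X}[\hat k(X)\,|\,X\in\mathcal C]$, with $\bar k=1$ if $\mu(\mathcal C)=0$. The count enters [5, eq. (19)] under this conditioning.
* **(C3) An exact match is the only neighbor.** If $\boldsymbol\phi(\boldsymbol x)=\boldsymbol\phi(\boldsymbol x_j)$ for some $j$, one such $j\in S$ receives all the weight. This solves (2) with zero residual. For normalized kernels, the strict kernel ratio condition [5, eq. (1)] likewise excludes a second neighbor.
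* **(C4) The kernel is normalized.** This holds for the Gaussian kernel and for both kernels in [5], and it is built into the objective in [7]. It does restrict the claim in [5, Section 4] that range $[0,1]$ suffices.

All proofs appear in the supplementary material.

**Theorem 1.** *Under (C1)–(C4), for every $\mu$ and all $1\le k\le N$, we have $\hat k=1$ on $\mathcal C$ and*

$$\mathbb E_{\mathcal X}[(\hat\eta(X)-\eta(X))^2]\le\mu(\mathbb R^d\setminus\mathcal C)+\int_{\mathcal C}\nu\,d\mu.\tag{5}$$

*In particular, (4) holds even with its two middle terms deleted, both conditionally on $\mathcal X$ and after averaging over $\mathcal X$.*

**Remark 1.** The proof is short because, for a normalized kernel, $\mathcal C$ contains only queries whose features were seen in training. If $\boldsymbol\phi(X)$ has no atoms, the first term of (4) equals one for every $N$. The inequality then holds without (C1)–(C3), but it carries no information.

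### 3.2. A corrected bound for arbitrary kernels

Without normalization the hull can contain new queries, and the noise is governed by $\|\boldsymbol w\|^2=\sum_iw_i^2$. Partition $\mathcal C$ into finitely many *cells* according to the value of $P(\boldsymbol x)$. On each cell of positive mass, let $\rho$ be the $\mu$-average of $\|\boldsymbol w\|^2$ over that cell. Define

$$r=\sup_{\boldsymbol x\in\mathcal C}\ \max_{i\in P(\boldsymbol x)}\|\boldsymbol\phi(\boldsymbol x_i)-\boldsymbol\phi(\boldsymbol x)\|.$$

If each polytope contains the feature of its query, as [5] presumes, then $r\le\delta$ by convexity of the norm. The next result is the classical bias and variance calculation [2, 3], carried out one cell at a time as in [4].

**Theorem 2.** *For every kernel with range in $[0,1]$, every $\mu$ and every choice of minimizers in (2),*

$$\mathbb E_{\mathcal X}[(\hat\eta(X)-\eta(X))^2]\le\mu(\mathbb R^d\setminus\mathcal C)+A^2r^{2\alpha}+\int_{\mathcal C}\rho\,(A'r^{\alpha'}+\nu)\,d\mu.\tag{6}$$

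*In particular, (4) holds whenever $r\le\delta$ and $\rho\le2/(\bar k+1)$.*

**Remark 2.** When $\eta$ and $\nu$ are constant, the error on $\mathcal C$ is exactly $\int_{\mathcal C}\rho\,\nu\,d\mu$, so the noise term cannot be improved. If a cell has $m$ neighbors with Dirichlet$(1,\dots,1)$ weights, each $w_i^2$ has mean $2/(m(m+1))$, and $\rho=2/(m+1)$. With $m=d+1$ this is the factor in [4]. If $m$ varies between cells, convexity makes the mean of $2/(m+1)$ *larger* than $2/(\bar k+1)$. Thus the passage to [5, eq. (19)] is invalid even for Dirichlet weights.

**Corollary 2.1.** *Fix the kernel and the law of $(X,Y)$, and let $k/N\to0$, for example with $k$ fixed. Then*

$$\limsup_{N\to\infty}\mathbb E[(\hat\eta(X)-\eta(X))^2]\le\sigma^2.$$

*For binary labels, the excess risk of the classifier $\mathbb I(\hat\eta>1/2)$ has limit superior at most $2\sigma$.*

**Remark 3.** These are the conclusions of [5, Corollaries 1.1 and 1.2], with no condition on the support of $\mu$. They need a separate argument, since by Remark 1 the first term of (4) need not tend to zero.

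## 4. WHERE THE ORIGINAL BOUND FAILS

In every example, $Y$ is binary and independent of $X$, so we may take $A=A'=0$. Since $\delta\le\sqrt2$, the violations persist for small positive $A$ and $A'$.

### 4.1. Normalized kernels

**Proposition 1.** *For the cosine kernel of [5],*

$$\mathcal K(\boldsymbol x,\boldsymbol x')=\frac12\Big(1+\frac{\langle\boldsymbol x,\boldsymbol x'\rangle}{\|\boldsymbol x\|\,\|\boldsymbol x'\|}\Big),$$

*each single change of convention in Table 1 admits an example in which (4) fails with positive probability.*

| Convention | Replaced by | Left side of (4) | Right side of (4) |
|---|---|---|---|
| (C1) | Conditioning on the labels too | $9/16$ | $3/16$ |
| (C2) | Averaging $\hat k$ over all queries | at least $9/40$ | $8/40$ |
| (C3) | Allowing any minimizer of (2) | $41/200$ | $1/6$ |

Table 1: Counterexamples obtained by changing one convention and keeping the other three.

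### 4.2. Unnormalized kernels

Without (C4), neither averaging over the training set nor enlarging the constants restores the bound.

**Proposition 2.** *For every $M>0$, there are a kernel with range in $[0,1]$, a distribution and a sample size $N=k$ such that the expected left side of (4) exceeds $M$ times its expected right side. This holds for every choice of minimizers in (2), whether $\bar k$ is averaged over $\mathcal C$ or over all queries. It also holds with $\mathbb E_{\mathcal X}[2/(\hat k(X)+1)]$ in place of $2/(\bar k+1)$.*

**Remark 4.** One might try to avoid the degeneracy in Remark 1 by keeping a normalized kernel and taking the hull in input space. The same construction refutes that variant (Section 6.5).

## 5. CONCLUSION

For normalized kernels, read under (C1)–(C3), the NNK risk bound follows from the fact that a convex combination of distinct unit vectors with positive weights lies strictly inside the unit ball. For general kernels the bound is false, and the number of neighbors must be replaced by a measure of how evenly they are weighted. Estimating $\|\boldsymbol w\|^2$ for queries outside the hull would quantify the noise reduction that NNK achieves in practice. We leave this for future work.

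## Supplementary material

### 6.1. Proof of Theorem 1

*Proof.* Let $\boldsymbol x\in\mathcal C$, and write $\boldsymbol\phi(\boldsymbol x)=\sum_i\lambda_i\boldsymbol\phi(\boldsymbol x_i)$ as a convex combination. Taking the inner product with $\boldsymbol\phi(\boldsymbol x)$ gives

$$1=\sum_i\lambda_i\,\mathcal K(\boldsymbol x,\boldsymbol x_i).$$

Since $\mathcal K\le1$, some $j$ has $\mathcal K(\boldsymbol x,\boldsymbol x_j)=1$, and the unit vectors $\boldsymbol\phi(\boldsymbol x)$ and $\boldsymbol\phi(\boldsymbol x_j)$ coincide. By (C3), $\hat k(\boldsymbol x)=1$ and $\hat\eta(\boldsymbol x)=y_j$ for one such $j$. Given $\mathcal X$, this label has mean $\eta(\boldsymbol x)$ and variance $\nu(\boldsymbol x)$ by (1).

The mean squared error is therefore $\nu(\boldsymbol x)$ on $\mathcal C$. It is at most one elsewhere, as $\hat\eta,\eta\in[0,1]$. Integrating gives (5), and (4) follows because $\bar k=1$ and $\int_{\mathcal C}\nu\,d\mu\le\sigma^2$. □

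### 6.2. Proof of Theorem 2

*Proof.* Given $\mathcal X$, the labels are independent and the weights at $\boldsymbol x$ are fixed, so

$$\mathbb E_{\mathcal X}[(\hat\eta(\boldsymbol x)-\eta(\boldsymbol x))^2]=\Big(\sum_iw_i\big(\eta(\boldsymbol x_i)-\eta(\boldsymbol x)\big)\Big)^2+\sum_iw_i^2\,\nu(\boldsymbol x_i).\tag{7}$$

On a cell with neighbor set $P$, put $v=\max_{i\in P}\nu(\boldsymbol x_i)$. By (1), the right side of (7) is at most $A^2r^{2\alpha}+v\|\boldsymbol w\|^2$. As $v$ is constant on the cell, $v\|\boldsymbol w\|^2$ and $v\rho$ have the same integral there. Also $v\le\nu(\boldsymbol x)+A'r^{\alpha'}$ throughout the cell, by (1). Summing over cells and bounding the error by one outside $\mathcal C$ gives (6). □

### 6.3. Proof of Corollary 2.1

*Proof.* Let $R(\boldsymbol x)\le\sqrt2$ be the kernel space distance from $\boldsymbol x$ to its $k$-th nearest training point. By (1) and $\|\boldsymbol w\|^2\le1$, the right side of (7) is, for every $\boldsymbol x$, at most

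$$A^2R(\boldsymbol x)^{2\alpha}+A'R(\boldsymbol x)^{\alpha'}+\nu(\boldsymbol x).$$

By separability, almost surely every ball centered at $\boldsymbol\phi(X)$ has positive mass under the law of the features. By the strong law and $k/N\to0$, each such ball of rational radius eventually contains $k$ training features. Thus $R(X)\to0$ almost surely, which is the argument of [1]. Dominated convergence gives the first claim.

The excess classification risk is the expectation of $|2\eta(X)-1|$ over the event that the plug-in and Bayes classifiers disagree. On that event $|2\eta-1|\le2|\hat\eta-\eta|$. The Cauchy–Schwarz inequality gives the second claim. □

### 6.4. Proof of Proposition 1

*Proof.* For (C1), let $\mu$ be a point mass at a nonzero vector, $N=k=1$ and $P(Y=1)=1/4$. Given $y_1=1$, the left side is $9/16$. The right side is $\sigma^2=3/16$.

For (C2), take $d=N=k=31$ and let $Y$ be a fair coin. Let $\mu$ spread mass $9/10$ evenly over the basis vectors $\boldsymbol e_1,\dots,\boldsymbol e_{31}$ and put mass $1/10$ on the all-ones vector $\boldsymbol 1$. With positive probability, $\mathcal X=(\boldsymbol e_1,\dots,\boldsymbol e_{31})$. The training features $(1,\boldsymbol e_i)/\sqrt2$ are then linearly independent, so (2) has a unique minimizer.

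At the query $\boldsymbol 1$, this minimizer is nonzero because $\mathcal K(\boldsymbol 1,\boldsymbol e_i)>0$, and its entries are equal by symmetry. Hence $\hat k(\boldsymbol 1)=31$, while $\hat k(\boldsymbol e_i)=1$. The mean count over all queries is $9/10+31/10=4$, so the right side is

$$\frac1{10}+\frac25\cdot\frac14=\frac8{40}.$$

At each $\boldsymbol e_i$ the squared error is $1/4$ whatever the labels, so the left side is at least $9/40$.

For (C3), let $\mu$ be a point mass at a nonzero vector, $N=k=2$ and $Y$ a fair coin. The vector $\boldsymbol\theta=(0.9,0.1)$ solves (2) and has $\hat k=2$. The left side is $(0.81+0.01)/4=41/200$, and the right side is $(2/3)(1/4)=1/6$. □

### 6.5. Proof of Proposition 2

*Proof.* We arrange for most queries to have many neighbors, one of which carries almost all the weight.

Fix $\lambda>5M$ and let the integer $m$ tend to infinity. Take $N=k=m^3$ and $d=2m+1$, with basis $\boldsymbol e_0,\dots,\boldsymbol e_{2m}$. Let $\boldsymbol\phi$ be the Euclidean projection onto the probability simplex. Then $\mathcal K\in[0,1]$, and $\boldsymbol\phi$ is the identity on the simplex. For each $m$-element set $T\subset\{1,\dots,2m\}$, define

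$$\boldsymbol z_T=\Big(1-\frac1m\Big)\boldsymbol e_0+\frac1{m^2}\sum_{j\in T}\boldsymbol e_j.$$

Let $\mu$ put mass $\lambda/N$ on $\boldsymbol e_0$, mass $1/(2m^2)$ on each other basis vector, and the remaining mass evenly on the $\boldsymbol z_T$. Let $Y$ be a fair coin.

Let $G$ be the event that every basis vector occurs in $\mathcal X$, and $G_1\subset G$ the event that, in addition, $\boldsymbol e_0$ occurs exactly once. The probability that some $\boldsymbol e_j$ with $j\ge1$ is absent is at most $2me^{-m/2}$. The number of copies of $\boldsymbol e_0$ is Binomial$(N,\lambda/N)$. Hence

$$P(G)\to1-e^{-\lambda},\qquad P(G_1)\to\lambda e^{-\lambda}.$$

Call $\boldsymbol z_T$ *new* if it does not occur in $\mathcal X$. For every $\mathcal X$, the new points have total mass at least $1-\varepsilon$, where

$$\varepsilon=\frac\lambda N+\frac1m+N\binom{2m}{m}^{-1}\to0.$$

Since $k=N$, every minimizer of (2) at a query $\boldsymbol x\in\mathcal C$ satisfies $\sum_i\theta_i\boldsymbol x_i=\boldsymbol\phi(\boldsymbol x)$. Summing coordinates gives $\sum_i\theta_i=1$. Thus $\boldsymbol w=\boldsymbol\theta$, and each polytope contains the feature of its query, as [5] presumes.

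On $G$, each new $\boldsymbol z_T$ lies in $\mathcal C$. A training point with a positive coordinate outside $T\cup\{0\}$ must receive weight zero, and this excludes every $\boldsymbol z_{T'}$ with $T'\ne T$. Only copies of the $\boldsymbol e_j$ with $j\in T\cup\{0\}$ remain. For each such $j$, their weights sum to the $j$-th coordinate of $\boldsymbol z_T$. In particular, $\hat k(\boldsymbol z_T)\ge m+1$.

*Left side.* On $G_1$, a single binary label has weight $1-1/m$ at each new point, so $|\hat\eta-1/2|\ge1/2-1/m$ there. The expected left side of (4) is therefore at least

$$P(G_1)(1-\varepsilon)\Big(\frac12-\frac1m\Big)^2\to\frac{\lambda e^{-\lambda}}4.$$

*Right side.* On $G$, for either definition of $\bar k$,

$$\mu(\mathbb R^d\setminus\mathcal C)=0,\qquad\bar k\ge(1-\varepsilon)(m+1),\qquad\mathbb E_{\mathcal X}\Big[\frac2{\hat k(X)+1}\Big]\le\varepsilon+\frac2{m+2}.$$

Each version of the right side thus tends to zero uniformly on $G$. Off $G$ it is at most $1+1/4$. Its expectation has limit superior at most $5e^{-\lambda}/4$. Since $\lambda>5M$, the proposition follows for large $m$. □

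For Remark 4, replace $\boldsymbol\phi$ by $\boldsymbol\phi/\|\boldsymbol\phi\|$ and $\mathcal C$ by the convex hull of $\mathcal X$. On $G$, this hull is the whole simplex. At a new $\boldsymbol z_T$, the same basis vectors are forced, and the coefficients are multiplied by $1/\|\boldsymbol z_T\|$, which cancels in (3). Both estimates above are therefore unchanged.
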